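# Learning Mixtures of Mallows Models from a Few Comparisons per User

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixtures of Mallows models are routinely fitted to pairwise comparisons, yet the algorithms that provably learn arbitrary mixtures must see where items sit in each user's complete ranking. We ask how many comparisons each user actually has to answer. There are $n$ items and $k$ types of users, and each user's ranking is a Mallows perturbation of her type's central ranking, at a known noise level. The central rankings are arbitrary and may differ by a single swap. Our main result is that $O(\log k\log\log k)$ comparisons per user suffice to learn the mixture to accuracy $1/\mathrm{poly}(k)$, however large $n$ is. Fewer than $\frac12\log_2 k$ comparisons do not suffice, even with infinitely many users. The number of users we need is nearly quadratic in $n$ and quasi-polynomial in $k$. The algorithm first reconstructs the distribution of the positions of a few items without observing any position, and then removes the noise from that distribution.

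## 1 Introduction

Surveys, elections and recommendation systems collect preferences from populations that disagree. A standard description of such a population is a *mixture of Mallows models* [13]. Each user belongs to one of $k$ types, each type has a central ranking of the $n$ items, and a user's own ranking is a noisy copy of her type's. A line of work has shown that these mixtures can be learned with no separation between the types [1, 3, 9, 14].

These guarantees require complete rankings, or at least the positions of selected items in them. Real users supply much less. Alice can say which of two movies she prefers, but she cannot say that one of them is her 4,017th favorite. Determining that one position takes $n-1$ comparisons. Mixtures are therefore fitted to small sets of comparisons by heuristics such as expectation maximization [12]. Mao and Wu [14] determined how many comparisons per user are needed when there is no noise. With noise, we know of no earlier algorithm that learns arbitrary mixtures from a number of comparisons per user independent of $n$.

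We make two contributions. First, we give an algorithm that asks each user $O(\log k\log\log k)$ comparisons, at any fixed noise level. Second, we show that this is optimal up to the factor $\log\log k$, and that the questions must depend on earlier users' answers if the number of users is to be a fixed polynomial in $n$. The key observation is that, although a noisy ranking has exponentially many likely values, the set of items preferred to a given item has very few.

**Outline.** Section 2 states the model and the learning problem. Section 3 gives the algorithm and its guarantee, which we prove in Section 4. Section 5 gives the lower bounds, and Section 6 discusses earlier work and what remains open.

## 2 A Model and Learning Problem for Short Questionnaires

A ranking lists the items $[n]=\{1,\dots,n\}$ from best to worst. We write $\mathrm{pos}_\pi(a)$ for the position of item $a$ in ranking $\pi$, and $\mathrm{inv}(\sigma,\pi)$ for the number of pairs on which $\sigma$ and $\pi$ disagree. The Mallows model with *center* $\sigma$ and *dispersion* $\phi\in(0,1)$ is
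$$
M_\sigma(\pi)=\frac{\phi^{\mathrm{inv}(\sigma,\pi)}}{Z_n},\qquad Z_n=\prod_{i=1}^n\frac{1-\phi^i}{1-\phi}.
$$
The population is an unknown distribution $w$ on at most $k$ centers. Each user independently draws $\sigma\sim w$ and then $\pi\sim M_\sigma$. Neither ranking is revealed.

The learner gives each user a *questionnaire* of at most $H$ pairs of items. For each pair, the user reports which item comes first in $\pi$, and she is never seen again. A questionnaire may depend on the answers of earlier users. The goal is to output a distribution $\widehat w$ on rankings with
$$
\|\widehat w-w\|_1\le\varepsilon .
$$
If every weight is at least $\gamma$ and $\varepsilon<\gamma/2$, then thresholding $\widehat w$ at $\gamma/2$ recovers all the centers exactly.

As in [14], the dispersion is known and common to all types. Since $k$ is only an upper bound, we take $k\ge16$ in the upper bounds. Logarithms are natural unless marked, and $\beta=\log(1/\phi)$. Constants in $O(\cdot)$ depend at most on $\phi$. Running times count real arithmetic operations and biased coin flips.

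Our problem resembles population recovery [8, 16], in which one learns a distribution on $k$ binary strings from noisy samples. There the noise acts on each bit separately, so a few noisy bits depend only on the same bits of the hidden string. Here, even one answer depends on the placement of items that the questionnaire never mentions. In particular, restricting a Mallows model to a subset of the items does not in general give a Mallows model.

## 3 A Learning Algorithm and Its Performance Guarantee

Our algorithm, Nested-Recovery, uses one subroutine at two levels. The outer level learns the centers from statistics of a few items at a time. The inner level obtains those statistics from questionnaires.

**Algorithm.** A *term* on $\{0,1\}^m$ is a product of literals $x_i$ or $1-x_i$, and its *width* is the number of literals. For a distribution $\nu$, let $\nu(T)$ be the probability that term $T$ equals 1. We call $\nu$ *$(K,\eta)$-concentrated* if some set of at most $K$ points has probability at least $1-\eta$. The subroutine $\mathrm{Recover}(K,\eta)$, given in Appendix A.1, learns such a distribution by requesting $\nu(T)$ for terms of width $O(\log K)$.

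We apply it to two encodings:

- The *position code* of a center $\sigma$ lists the binary digits of $\mathrm{pos}_\sigma(a)$ for every item $a$. It has $O(n\log n)$ bits.
- The *profile* of a ranking $\pi$ on a set of items $J$ is
$$
v_J(\pi)=\big(\mathbb 1\{c\text{ precedes }a\text{ in }\pi\}\big)_{a\in J,\ c\ne a}.
$$

Each bit of a profile is one comparison. The whole profile determines the positions of the items in $J$, since $\mathrm{pos}_\pi(a)=1+\sum_c v_J(\pi)_{a,c}$.

> **Algorithm 1: Nested-Recovery** (the parameters $K,\eta_1,\eta_2$ are set in Section 4)
>
> 1. Run $\mathrm{Recover}(k,\eta_1)$ on the position code of $\sigma\sim w$. When it requests a term $T$, let $J$ be the set of items that $T$ mentions, and answer as follows.
>    - (**Reconstruction**) Run $\mathrm{Recover}(K,\eta_2)$ on the profile $v_J(\pi)$, obtaining $\widehat\nu$. Answer each of its requests by giving the comparisons in the requested term to a fresh batch of users and averaging.
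>    - (**Denoising**) Return an estimate of $\sum_v\widehat\nu(v)g_T(v)$, where $g_T$ is the function of positions given by Lemma 3.
> 2. From the output, discard negative masses and strings that do not encode rankings. Normalize the rest to obtain $\widehat w$.

**Theoretical performance guarantee.** We assume nothing about the centers or their weights.

**Theorem 1.** *Fix $\phi\in(0,1)$. Let $\varepsilon,\delta\in(0,1)$ and*
$$
L=\log k\,\log\log k+\sqrt{\log k\,\log(1/\varepsilon)} .
$$
*For every $n\ge2$ and every population $w$ with at most $k$ centers, Nested-Recovery asks each user $H=O(L)$ comparisons and achieves $\|\widehat w-w\|_1\le\varepsilon$ with probability at least $1-\delta$. It uses*
$$
n^2\,e^{O(L^2)}\log^2(n/\delta)
$$
*users, and its running time is polynomial in this quantity.*

When $\varepsilon\ge1/\mathrm{poly}(k)$, questionnaires have length $O(\log k\log\log k)$ and the factor $e^{O(L^2)}$ is $k^{O(\log k(\log\log k)^2)}$. For identifiability, the dependence on $\varepsilon$ disappears.

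**Corollary 1.** *For every $\phi\in(0,1)$, a population with at most $k$ centers is determined by its distributions of answers to questionnaires of length $O(\log k\log\log k)$.*

*Proof.* Take the length $H$ of Theorem 1 with $\varepsilon=1/2$. Suppose that $w\ne w'$ give the same answer distributions. By linearity, so do the normalized positive and negative parts of $w-w'$. These are populations with at most $k$ centers each, at distance 2 from each other. No algorithm can come within $1/2$ of each with probability $2/3$, which contradicts Theorem 1. ∎

Two examples show why the algorithm works with profiles.

**Example 1.** Let $\phi=1/2$. If item $a$ immediately precedes item $b$ in the only center, a user prefers $a$ with probability $2/3$. The same frequency arises from two centers that place $a$ and $b$ far apart in opposite orders, with weights close to $2/3$ and $1/3$. To interpret an answer, we need to know about the items between $a$ and $b$. A profile carries this information.

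**Example 2.** The complete ranking also carries it, but every ranking has probability at most $1/Z_n\le(1+\phi)^{-(n-1)}$. Its distribution is $(K,\frac12)$-concentrated only for $K$ exponential in $n$, so Recover would need $\Omega(n)$ comparisons per user. By Lemma 2 below, profiles are concentrated with $K$ independent of $n$.

## 4 Proof of Theorem 1

The proof has three parts. The first is the guarantee for the subroutine.

**Lemma 1.** *Let $K\ge16$ and $\eta\in(0,1)$, and let $\nu$ be a $(K,\eta)$-concentrated distribution on $\{0,1\}^m$. Suppose that every request of $\mathrm{Recover}(K,\eta)$ is answered to within $\eta$. Then it makes at most $mK^{O(\log K)}$ requests, each of width at most $2\lfloor\log_2K\rfloor+2$. It returns a signed measure $\widehat\nu$ on at most $K$ points with*
$$
\|\widehat\nu-\nu\|_1\le E(K)\sqrt\eta,\qquad E(K)=K^{c_0\log\log K},
$$
*where $c_0$ is an absolute constant. Its running time is polynomial in $m$, $K^{\log K}$ and $\log(1/\eta)$.*

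The factor $E(K)$ is the price of seeing only a few bits of each sample. The lemma is useful only if the mass outside the $K$ likeliest points decays faster than $E(K)^{-2}$. The second part shows that profiles have this property.

**Lemma 2.** *Let $|J|\le d$ and $\ell=\log K\ge\max\{4\log k,\ 64d/\beta\}$. Then the profile $v_J(\pi)$ of a random user is $(K,\eta)$-concentrated with*
$$
\eta=\exp\Big(-\frac{\beta\ell^2}{64d}\Big).
$$

This exponent is quadratic in $\ell$, while $\log E(K)=c_0\ell\log\ell$. The first overtakes the second when $\ell$ is of order $d\log d$, which sets the length of the questionnaire.

The third part converts observed positions into positions in the center.

**Lemma 3.** *There is a constant $\Gamma\ge1$, depending only on $\phi$, with the following property. Let $T(\sigma)=\prod_{a\in J}F_a(\mathrm{pos}_\sigma(a))$, where $F_a:[n]\to\{0,1\}$. Then there is a function $g_T$ of $(\mathrm{pos}_\pi(a))_{a\in J}$ such that*
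$$
|g_T|\le\Gamma^{|J|}\qquad\text{and}\qquad\mathbb E_{\pi\sim M_\sigma}[g_T]=T(\sigma)\quad\text{for every }\sigma .
$$
*Given the positions, one can sample in time $\mathrm{poly}(n)$ a random number with mean $g_T$ and absolute value at most $\Gamma^{|J|}$.*

Every term in the position code has this product form. We regard $g_T$ as a function of profiles, and set it to zero on strings that assign the same position to two items of $J$.

The three lemmas are proved in Appendices A.1 to A.3. To combine them, set
$$
d=2\lfloor\log_2k\rfloor+2,\qquad K=\lceil e^{CL}\rceil,\qquad \ell=\log K,
$$
$$
\eta_1=\Big(\frac{\varepsilon}{2E(k)}\Big)^2,\qquad \eta_2=\exp\Big(-\frac{\beta\ell^2}{64d}\Big).
$$

**Lemma 4.** *Let $C$ be a sufficiently large constant depending only on $\phi$. Consider an outer request $T$ of width at most $d$. Suppose that the inner requests are answered to within $\eta_2$, and that the values of $g_T$ are computed to within $\eta_1/4$. Then the answer to $T$ is within $\eta_1$ of $w(T)$.*

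*Proof.* We first check that
$$
\Gamma^dE(K)\sqrt{\eta_2}\le\eta_1/2. \tag{1}
$$
Since $d\le4\log k$, it suffices to have
$$
\frac{\beta\ell^2}{512\log k}\ \ge\ c_0\ell\log\ell+\big[d\log\Gamma+\log(2/\eta_1)\big]. \tag{2}
$$
We have $\ell\ge C\log k\log\log k$ and $\log\log k\ge1$. As $x/\log x$ is increasing for $x\ge e$,
$$
\frac{\ell}{\log\ell}\ge\frac{C\log k}{\log C+2}.
$$
For large $C$, half of the left side of (2) therefore exceeds $c_0\ell\log\ell$. The bracket in (2) is $O(\log k\log\log k+\log(1/\varepsilon))$, whereas
$$
\frac{\ell^2}{\log k}\ge C^2\big(\log k\log\log k+\log(1/\varepsilon)\big).
$$
So the other half exceeds the bracket, and (1) holds. The hypotheses of Lemma 2 also hold for large $C$.

Let $\nu$ be the distribution of $v_J(\pi)$. Lemmas 1 and 2 give $\|\widehat\nu-\nu\|_1\le E(K)\sqrt{\eta_2}$, and Lemma 3 gives $\sum_v\nu(v)g_T(v)=w(T)$. By (1),
$$
\Big|\sum_v\widehat\nu(v)g_T(v)-w(T)\Big|\le\eta_1/2 .
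$$
Since $\|\widehat\nu\|_1\le2$, the errors in computing $g_T$ add at most $\eta_1/2$. ∎

We can now prove Theorem 1. Suppose that all estimates are as accurate as Lemma 4 requires. The position code is $(k,\eta_1)$-concentrated, so by Lemma 1 the outer run has error at most $E(k)\sqrt{\eta_1}=\varepsilon/2$. Discarding invalid strings and negative masses does not increase this error, and normalizing at most doubles it.

Each questionnaire has length at most $2\lfloor\log_2K\rfloor+2=O(L)$. There are $O(n\log n)\,k^{O(\log k)}$ outer requests. Each causes at most $dnK^{O(\log K)}$ inner requests and $K$ evaluations of $g_T$. The total number of estimates is thus at most
$$
Q=n^2\log n\cdot e^{O(L^2)},
$$
and we halt the algorithm if it exceeds its budget.

By Hoeffding's inequality, conditionally on the past, $O(\eta_2^{-2}\log(Q/\delta))$ users answer an inner request accurately with probability at least $1-\delta/Q$. Likewise, $O(\Gamma^{2d}\eta_1^{-2}\log(Q/\delta))$ runs of the sampler in Lemma 3 suffice for one value of $g_T$. Both counts are $e^{O(L^2)}\log(n/\delta)$. A union bound over the $Q$ estimates completes the proof. ∎

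## 5 Lower Bounds

The parity construction used by Mao and Wu [14] for noiseless rankings also gives lower bounds under noise.

**Theorem 2.** *Let $\phi\in(0,1)$, $t=\lfloor\log_2k\rfloor+1$ and $n\ge2t$.*

*(a) If $H<t/2$, there are two populations, each with at most $k$ equally weighted centers and with no center in common, whose answers to every questionnaire have the same distribution.*

*(b) Suppose that a learner chooses all its questionnaires before seeing any answer. If it achieves $\|\widehat w-w\|_1<1$ with probability at least $2/3$ for every $w$, then it uses at least $\frac13\big(\frac n{4H}\big)^t$ users.*

*Proof.* For $z\in\{0,1\}^t$, let $\sigma_z$ be the ranking $1,2,\dots,n$ with the pair $\{2i-1,2i\}$ swapped whenever $z_i=1$. Let $w^0$ and $w^1$ be uniform on the $\sigma_z$ with $z$ of even and odd parity, respectively. Each has $2^{t-1}\le k$ centers.

Exchanging the names of items $2i-1$ and $2i$ turns one mixture into the other. If a questionnaire mentions neither item, the exchange does not affect its answers. The two answer distributions therefore agree unless the questionnaire touches all $t$ pairs. It mentions at most $2H$ items, which proves (a).

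For (b), rename all the items uniformly at random. A given questionnaire then touches all $t$ pairs with probability at most $2^t(2H/n)^t$. If none of the $U$ questionnaires does, the learner's success probabilities under the two populations sum to at most 1. Hence $4/3\le1+U(4H/n)^t$. ∎

## 6 Discussion and Related Work

Theorems 1 and 2 determine the number of comparisons per user needed to learn a Mallows mixture, up to a factor $O(\log\log k)$. They also show that adapting the questionnaires reduces the exponent of $n$ from more than $\log_2k$ to at most 2, up to logarithmic factors.

The closest work is by Mao and Wu [14]. They show that groups of $\lfloor\log_2k\rfloor+1$ comparisons are necessary and sufficient for noiseless mixtures. Their algorithm for Mallows mixtures simulates such groups, but it reads the positions of items in complete rankings to do so. A rank argument extends noiseless identifiability to all but countably many $\phi$, but it gives no bound on the number of users.

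Awasthi et al. [1] learn mixtures of two Mallows models, and Chierichetti et al. [3] prove identifiability for a known common dispersion. Liu and Moitra [9] learn any constant number of components, and allow unknown and unequal dispersions, which we do not. Their local queries also ask for positions. De, O'Donnell and Servedio [4] learn mixtures of complete rankings under other kinds of noise. The guarantees for pairwise comparisons by Oh and Shah [15] and by Ding et al. [6] concern different models, and need incoherence or separability of the components.

Our proofs borrow several ideas. The halving step in Lemma 5 underlies the interpolation bounds of Wigderson and Yehudayoff [16] and Lovett and Zhang [11]. Projecting onto a convex set to keep errors from compounding, as in Lemma 6, was used by Liu and Moitra [10] for low-rank language models. Conjugating a multiplication operator by the noise operator, as in Lemma 3, was done for independent bit flips in [11] and [5]. Zagier [17] proved that the Mallows noise operator is invertible. Identity (5) below is classical, and Bożejko and Speicher [2] used it to study the same operator.

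We have not removed the factor $\log\log k$. It enters only through Lemma 5, and a weight bound of $K^{O(1)}$ there would give $H=O(\log k)$. We also leave open whether the number of users can be polynomial in $k$ with questionnaires this short, and whether the dispersions can be unknown.

## A Appendix

### A.1 Proof of Lemma 1

Let $h=\lfloor\log_2K\rfloor$. The *weight* of a linear combination of terms is the sum of the absolute values of its coefficients. We need two preliminary lemmas. The first says that on a small set, wide terms can be replaced by narrow ones.

**Lemma 5.** *Let $X\subseteq\{0,1\}^m$ have at most $K$ points, where $K\ge16$. Every term $T$ agrees on $X$ with a combination of terms of width at most $h$, in the variables of $T$, whose weight is at most $W=K^{c_1\log\log K}$. Here $c_1$ is an absolute constant.*

*Proof.* We claim that for real $B\ge2$ and nonempty $X$, a term of width at most $R$ agrees on $X$ with a combination in the same variables that has
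$$
\text{weight}\le(R+1)^{\log_B|X|},\qquad\text{width}\le\frac{\log|X|}{\log\frac B{B-1}}\le B\log|X|. \tag{3}
$$
We use induction on $|X|$. If $|X|=1$, the term agrees with the constant 0 or 1. Otherwise write $T=y_1\cdots y_r$ as a product of literals, and let $X_i=\{x\in X:y_i(x)=0\}$.

Suppose that some $|X_i|\ge|X|/B$. Represent $T$ on $X\setminus X_i$, using zero if that set is empty, and multiply by $y_i$. The result agrees with $T$ on $X$. Multiplying keeps the weight and adds one to the width. Since $|X\setminus X_i|\le(1-1/B)|X|$, (3) follows.

Suppose instead that every $|X_i|<|X|/B$. We use the identity
$$
T=1-\sum_{i=1}^r(1-y_i)\,y_1\cdots y_{i-1}.
$$
Drop the summands with $X_i$ empty. If none remain, we are done. In each remaining summand, replace $y_1\cdots y_{i-1}$ by its representation on $X_i$. The width bound holds because $1/B\le1-1/B$. As $|X|>B$ in this case, the weight is at most
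$$
1+R(R+1)^{\log_B|X|-1}\le(R+1)^{\log_B|X|}.
$$
This proves the claim.

Now let $T$ be arbitrary. Keeping one violated literal for each point of $X$ at which $T$ vanishes, we may assume that its width is at most $R=K$. While $R>(\log K)^4$, apply (3) with $B=\sqrt R$ to every term of the current combination. This lowers the width bound to $\sqrt R\log K\le R^{3/4}$, and multiplies the weight by at most
$$
K^{2\log(R+1)/\log R}\le K^3 .
$$
There are $O(\log\log K)$ such rounds. A last application with $B=2$ gives width at most $h$, and multiplies the weight by at most $((\log K)^4+1)^{\log_2K}=K^{O(\log\log K)}$. ∎

The learner does not know the set on which $\nu$ is concentrated, so it cannot write these representations down. The next lemma uses only their existence.

**Lemma 6.** *Under the hypotheses of Lemma 1, for any term $T$ of width at most $K$, one can estimate $\nu(T)$ to within*
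$$
\alpha=8KW\sqrt\eta
$$
*from $K^{O(\log K)}$ requests of width at most $2h+2$. The time is polynomial in $K^{\log K}$ and $\log(1/\eta)$.*

*Proof.* Write $T=y_1\cdots y_r$ and $T_j=y_1\cdots y_j$. There are at most $(2K+1)^{h+1}$ terms of width at most $h+1$ in the variables of $T$. Let $G(U,V)=\nu(UV)$ be their Gram matrix, and request all of its entries.

Find a positive semidefinite matrix $G'$ whose entries are within $2\eta$ of the answers. The ellipsoid method does this in the stated time, since $G+\frac\eta2\mathrm{Id}$ satisfies the constraints with slack $\eta/2$. Every entry of $G'-G$ has absolute value at most $3\eta$. So on combinations of weight at most $2W$, the quadratic forms of $G'$ and $G$ differ by at most $12\eta W^2$. The quadratic form of $G$ is the squared norm $\|\cdot\|^2$ of $L^2(\nu)$.

Let $\mathcal P$ be the compact convex set of combinations of width at most $h$ and weight at most $W$ in these variables. Set $p_0=1$. For $j=1,\dots,r$, put $q_j=y_jp_{j-1}$. Choose $p_j\in\mathcal P$ to minimize the $G'$-form of $p_j-q_j$ to within $\eta$, which is a convex program. Then $p_j$ minimizes $\|p-q_j\|^2$ over $p\in\mathcal P$ to within $25\eta W^2$.

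Let $\Pi$ be the nearest-point map onto $\mathcal P$ in $L^2(\nu)$. Convexity gives
$$
\|p_j-q_j\|^2\ge\|p_j-\Pi q_j\|^2+\|\Pi q_j-q_j\|^2,
$$
so $\|p_j-\Pi q_j\|\le5W\sqrt\eta$.

By Lemma 5, some member of $\mathcal P$ equals $T_j$ outside a set of probability at most $\eta$. That member is bounded by $W$ everywhere, so $\|\Pi T_j-T_j\|\le2W\sqrt\eta$. Neither $\Pi$ nor multiplication by $y_j$ increases distances. Therefore
$$
\begin{aligned}
\|p_j-T_j\|&\le\|p_j-\Pi q_j\|+\|\Pi q_j-\Pi T_j\|+\|\Pi T_j-T_j\|\\
&\le\|p_{j-1}-T_{j-1}\|+7W\sqrt\eta .
\end{aligned}
$$
It follows that $\|p_r-T\|\le7KW\sqrt\eta$. The answers give the mean of $p_r$ to within $W\eta$, and we return that estimate. ∎

We now describe Recover and prove Lemma 1. Fix a set $X$ of at most $K$ points with probability at least $1-\eta$.

The procedure grows a decision tree from a single leaf. We identify each node with the term that defines it. At a leaf $T$, use Lemma 6 to estimate $\nu(Tx_i)$ and $\nu(T(1-x_i))$ for every coordinate $i$. If both estimates exceed $2\alpha$ for some $i$, split the leaf on that coordinate.

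Each child of a split has probability greater than $\alpha\ge\eta$, so it contains a point of $X$. The tree therefore has at most $K$ leaves and depth at most $K-1$. Thus Lemma 6 always applies, and it is used $O(mK)$ times.

When no leaf can be split, define a string $z_T$ for each leaf $T$. For every coordinate $i$, one of the two values of $x_i$ has estimated probability at most $2\alpha$ jointly with $T$. Give $z_T$ the other value. The output $\widehat\nu$ places the estimate of $\nu(T)$ on $z_T$.

Suppose that $x\in X$ lies in leaf $T$ and $x\ne z_T$. Considering a coordinate where they differ shows that $x$ has probability at most $3\alpha$. Replacing every string by the $z_T$ of its leaf thus moves total probability at most $3K\alpha+\eta$. Hence
$$
\|\widehat\nu-\nu\|_1\le2(3K\alpha+\eta)+K\alpha\le9K\alpha=72K^2W\sqrt\eta ,
$$
which is at most $E(K)\sqrt\eta$ for a suitable $c_0$. ∎

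### A.2 Proof of Lemma 2

We begin by bounding a fractional moment of the profile distribution of a single Mallows model.

**Lemma 7.** *For every $n$, $\sigma$, $J$ and $s\in(0,1]$,*
$$
\sum_v\mathbb P_{\pi\sim M_\sigma}\big(v_J(\pi)=v\big)^s\le\exp\Big(\frac{4|J|}{\beta s}\Big).
$$

*Proof.* We use induction on $|J|$, the empty case being trivial. Rename the items so that $\sigma=(1,\dots,n)$, and pick $a\in J$.

Consider the event $\mathcal E_P$ that the set of items preceding $a$ is exactly $P$, and let $P'$ be the set of items following $a$. On this event,
$$
\mathrm{inv}(\sigma,\pi)=c(P)+\mathrm{inv}(\sigma|_P,\pi|_P)+\mathrm{inv}(\sigma|_{P'},\pi|_{P'}),
$$
where
$$
c(P)=\#\{x\in P:x>a\}+\#\{y\in P':y<a\}+\#\{(x,y)\in P\times P':y<x\}.
$$
Consequently
$$
\mathbb P(\mathcal E_P)=\phi^{c(P)}\frac{Z_{|P|}Z_{|P'|}}{Z_n}\le\phi^{c(P)}.
$$
Moreover, given $\mathcal E_P$, the rankings $\pi|_P$ and $\pi|_{P'}$ are independent Mallows rankings with dispersion $\phi$.

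The first two counts in $c(P)$ differ by $j=|P|-(a-1)$, so their sum is at least $|j|$. For $x\in P$, let $\lambda_x=\#\{y\in P':y<x\}$. These numbers are nondecreasing in $x$. The nonzero ones form an integer partition $\lambda$, whose size $|\lambda|$ is the third count.

The pair $(j,\lambda)$ determines $P$. Indeed, $j$ gives $|P|$, and the $i$-th smallest element $x$ of $P$ is the $(i+\lambda_x)$-th smallest item other than $a$. With $q=\phi^s=e^{-\beta s}$, we obtain
$$
\sum_P\mathbb P(\mathcal E_P)^s\le\sum_{j\in\mathbb Z}q^{|j|}\sum_\lambda q^{|\lambda|}=\frac{1+q}{1-q}\prod_{i\ge1}\frac1{1-q^i}.
$$
Since $q^r/(1-q^r)\le1/(\beta sr)$ for $r\ge1$,
$$
\frac{1+q}{1-q}\le1+\frac2{\beta s},\qquad
\log\prod_{i\ge1}\frac1{1-q^i}=\sum_{r\ge1}\frac{q^r}{r(1-q^r)}\le\frac2{\beta s}.
$$
So $\sum_P\mathbb P(\mathcal E_P)^s\le e^{4/(\beta s)}$.

Finally, the profile $v_J(\pi)$ corresponds bijectively to the triple
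$$
\big(P,\ v_{J\cap P}(\pi|_P),\ v_{J\cap P'}(\pi|_{P'})\big).
$$
For each $P$, conditional independence and the induction hypothesis bound the sum over the last two entries by $e^{4(|J|-1)/(\beta s)}$. Summing over $P$ completes the induction. ∎

We now prove Lemma 2. Let $p_1\ge p_2\ge\cdots$ be the probabilities of the profiles under the mixture, and take $s=16d/(\beta\ell)\le1/4$. By Lemma 7 and the inequality $(x+y)^s\le x^s+y^s$,
$$
\sum_ip_i^s\le k\,e^{4d/(\beta s)}=k\,e^{\ell/4}\le K^{1/2}.
$$
For $i>K$ this gives $p_i^s\le K^{-1/2}$. Therefore
$$
\sum_{i>K}p_i\le K^{-(1-s)/(2s)}\sum_ip_i^s\le K^{1-1/(2s)}\le K^{-1/(4s)}=\exp\Big(-\frac{\beta\ell^2}{64d}\Big).\qquad∎
$$

### A.3 Proof of Lemma 3

We work in the real vector space whose basis is the set of rankings. For an interval $I$ of positions, define
$$
N_I\pi=\sum_\rho\phi^{\mathrm{inv}(\pi,\rho)}\rho,
$$
where $\rho$ ranges over the rearrangements of $\pi$ within $I$. Set $N_\emptyset=\mathrm{Id}$ and $N=N_{[n]}$, so that $M_\sigma=N\sigma/Z_n$. Let $R_I$ reverse the entries in $I$, and put
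$$
\theta_I=(-1)^{|I|-1}\phi^{\binom{|I|}2}.
$$
Both $N_I$ and $R_I$ are linear combinations of permutations of the positions in $I$. The same holds for $N_I^{-1}$ when it exists, since it is a polynomial in $N_I$. Such operators commute when their intervals are disjoint.

A *composition* $\mathbf c=(I_1,\dots,I_r)$ of $I$ is a partition of $I$ into consecutive intervals, called blocks. Define $S_{\mathbf c}$ like $N_I$, but keep only the rearrangements that preserve the relative order of the entries from each block. Any rearrangement is obtained in exactly one way by rearranging within blocks and then interleaving the blocks. The inversions of these two stages add, so
$$
N_I=S_{\mathbf c}\,N_{I_1}\cdots N_{I_r}. \tag{4}
$$

Our first step is to expand the inverse of $N_I$ around a single position.

**Lemma 8.** *Every $N_I$ is invertible. Let $C_I=\theta_IN_I^{-1}R_I$. Then for every position $i\in I$,*
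$$
N_I^{-1}=\sum_{B\ni i}N_{B^-}^{-1}N_{B^+}^{-1}C_B ,
$$
*where $B$ ranges over the subintervals of $I$ containing $i$, and $B^-$ and $B^+$ are the parts of $I$ to the left and right of $B$.*

*Proof.* A rearrangement $\rho$ appears in $S_{\mathbf c}\pi$ exactly when $\mathbf c$ cuts between every two adjacent entries of $\pi$ that $\rho$ reverses. Inclusion–exclusion over the cuts leaves only the complete reversal:
$$
\sum_{\mathbf c}(-1)^{r-1}S_{\mathbf c}=\theta_IR_I . \tag{5}
$$
For $|I|=1$ we have $N_I=\mathrm{Id}$. For $|I|\ge2$, assume invertibility for shorter intervals. Then (4) and (5) give
$$
N_I\sum_{\mathbf c:\,r\ge2}(-1)^rN_{I_1}^{-1}\cdots N_{I_r}^{-1}=\mathrm{Id}-\theta_IR_I .
$$
The right side is invertible because $R_I^2=\mathrm{Id}$ and $|\theta_I|<1$. Hence so is $N_I$.

Multiplying (5) on the left by $N_I^{-1}$ yields
$$
C_I=\sum_{\mathbf c}(-1)^{r-1}N_{I_1}^{-1}\cdots N_{I_r}^{-1}.
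$$
Substitute this formula for each factor in $\sum_{\mathbf c}C_{I_1}\cdots C_{I_r}$. The product of inverses belonging to a composition with $r'$ blocks receives coefficient $(1-1)^{r'-1}$, which vanishes unless $r'=1$. Therefore
$$
N_I^{-1}=\sum_{\mathbf c}C_{I_1}\cdots C_{I_r}.
$$
Group the compositions by their block $B$ containing $i$, and apply this last formula to $B^-$ and $B^+$. ∎

Say that an operator $A$ has *cost* at most $b$ if a randomized procedure, given a ranking $\pi$, returns a number $\xi$ and a ranking $\rho$ with
$$
|\xi|\le b,\qquad\mathbb E[\xi\rho]=A\pi .
$$
Costs multiply under composition, by running the procedures in turn. Costs add under sums, by choosing one summand with probability proportional to its cost bound and rescaling. The list of summands may depend on $\pi$. Let $u=1/(1-\phi)$.

**Lemma 9.** *If $|I|=j$, then $N_I^{-1}$ has cost at most $u^{2j-2}$, and $C_I$ has cost at most $\phi^{\binom j2}u^{2j-2}$. The procedures run in time $\mathrm{poly}(n)$.*

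*Proof.* The second bound follows from the first, which is trivial for $j=1$. For $j\ge2$, apply Lemma 8 at the first position of $I$, and move the summand $B=I$ to the left side. Solving for $N_I^{-1}$ gives
$$
N_I^{-1}=\Big(\sum_BN_{I\setminus B}^{-1}C_B\Big)\frac{\mathrm{Id}+\theta_IR_I}{1-\theta_I^2},
$$
where $B$ ranges over the nonempty proper initial segments of $I$. The last factor has cost at most $1/(1-|\theta_I|)\le u$. By induction, and since $\binom b2\ge b-1$, the total cost is at most
$$
u\sum_{b=1}^{j-1}\phi^{\binom b2}u^{2j-4}\le u^{2j-2}.
$$
Each call selects one $B$ and recurses on $B$ and $I\setminus B$, so there are fewer than $2j$ calls in all. ∎

We now prove Lemma 3. For $a\in J$, let $D_a$ multiply each ranking $\pi$ by $F_a(\mathrm{pos}_\pi(a))$, and set $A_a=ND_aN^{-1}$.

Apply Lemma 8 with $I=[n]$ and $i=\mathrm{pos}_\pi(a)$. In every ranking that appears in $C_B\pi$, item $a$ lies in $B$, so rearranging $B^-$ and $B^+$ does not move it. Thus
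$$
A_a\pi=\sum_{B\ni i}\big(NN_{B^-}^{-1}N_{B^+}^{-1}\big)D_aC_B\,\pi . \tag{6}
$$
By (4), the operator in parentheses sends a ranking $\tau$ to $\sum_\rho\phi^{\mathrm{inv}(\tau,\rho)}\rho$. Here $\rho$ ranges over the rankings that preserve the relative order of the entries of $\tau$ in $B^-$, and of those in $B^+$. The coefficients are nonnegative and sum to
$$
\frac{Z_n}{Z_{|B^-|}Z_{|B^+|}}\le u^{|B|}\Lambda,\qquad\Lambda=\prod_{r\ge1}\frac1{1-\phi^r}.
$$
The inequality uses $Z_n/Z_{|B^-|}\le u^{|B|+|B^+|}$ and $Z_{|B^+|}\ge u^{|B^+|}/\Lambda$. To sample in proportion to these coefficients, draw from $M_\tau$ by repeated insertion [7] and then restore the two relative orders. So this operator has cost at most $u^{|B|}\Lambda$.

At most $j$ intervals of length $j$ contain $i$. By (6) and Lemma 9, $A_a$ has cost at most
$$
\Gamma=\Lambda\sum_{j\ge1}j\,u^{3j}\phi^{\binom j2}<\infty,
$$
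which does not depend on $n$.

Let $D=\prod_{a\in J}D_a$. Then $NDN^{-1}=\prod_{a\in J}A_a$ has cost at most $\Gamma^{|J|}$. Define $g_T(\pi)$ to be the sum of the coefficients of $NDN^{-1}\pi$. It is the mean of the number $\xi$ returned by the procedure, so $|g_T|\le\Gamma^{|J|}$. Since
$$
NDN^{-1}M_\sigma=T(\sigma)M_\sigma,
$$
summing coefficients gives $\mathbb E_{\pi\sim M_\sigma}[g_T]=T(\sigma)$.

Finally, $g_T(\pi)$ equals $Z_n$ times the sum of the coefficients of $DN^{-1}\pi$. The operator $N^{-1}$ is a fixed combination of permutations of positions, and $D$ reads only the positions of the items in $J$. Hence $g_T(\pi)$ depends only on those positions, and we may run the procedure on any ranking that has them. ∎
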